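\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE\bf Multiple testing along a tree: the sharp discovery\\[2mm]
threshold for independent normal statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A normal mean is tested at each vertex of a complete tree of fixed degree, using independent observations. We determine which of the $k$ nonzero means can be discovered under familywise error control. Their positions and sizes are arbitrary, but $k$ must grow faster than every power of the depth. The answer is given by an explicit recursion, and is sharp up to a factor $1+o(1)$ in the means and $o(k)$ exceptional vertices. It is attained by a linear-time procedure that controls the familywise error in finite samples and knows nothing about the signal. The matching lower bound holds even for rules that are told the signal up to a random symmetry of the tree and the random deletion of a small fraction of the effects. For a cluster placed and thinned in this way among $n$ leaves, the threshold drops from $\sqrt{2\log n}$ to $\sqrt{2\log k}$. Procedures that are monotone in the $p$-values, or valid under arbitrary dependence, cannot achieve this gain.
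\end{abstract}

\section{Introduction}

Hypotheses are arranged in a tree in the hope that effects lying close together will be easier to find than scattered ones. This raises two questions:\\
Q1: {\em Which} effects of a given signal can be pinned down with familywise error control?\\
Q2: Can one procedure find them, whatever the signal?

The top-down procedures of Meinshausen (2008) and of Ehm, Kornmeier \& Heinrich (2009, 2010), the latter called ``Conquer and Divide'' [CaD], split the test level of a vertex among its descendants. They control the familywise error under any dependence, but with equal splitting they test each of the $n$ leaves at the Bonferroni level $\alpha/n$. Later procedures recycle unused levels (Goeman \& Solari 2010, Goeman \& Finos 2012), pool evidence from descendants (Loper et al.~2022), or adapt the levels to the anticipated power of the tests (Bowers et al.~2026). Under independence one can also learn from the data where to look, by sample splitting (Wasserman \& Roeder 2009), masking (Duan et al.~2020) or cross-weighting (Ignatiadis \& Huber 2021). These works do not determine how much can be gained.

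Sharp limits are known for related problems: multiple testing with unstructured sparse signals (Abraham et al.~2024), detection of a path in a tree (Arias-Castro et al.~2008), and estimation of an arbitrary planted subgraph of known shape (Lee et al.~2025). We know of no such result for familywise error control with a signal of arbitrary, unknown shape.

In this note we answer Q1 and Q2, to first order, for independent unit-variance normal statistics on a complete $b$-ary tree of depth $L$. Suppose that $k$ of the means $\theta(v)$ are nonzero, with $b$ fixed and $\log(L+1)=o(\log k)$. Writing $d(v)$ for the set of immediate descendants of $v$, compute from the bottom up
$$
G(v)=\theta(v)^2/2-\log b+\sum\nolimits_{w\in d(v)}G(w)^+ .
$$
Then {\em $v$ can be discovered if and only if $\theta(v)^2/2\ge\log k$ and $G\ge\log k$ all along the path from the root to $v$.} This holds up to a factor $1+o(1)$ in the means and $o(k)$ exceptions. The ``only if'' refers to a signal that has been moved by a random symmetry and slightly thinned at random. Thus the limit of all procedures is itself a top-down search that stops at the first failure, but with the {\em same} critical value in every layer.

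Section 2 describes the procedure and proves its validity. Section 3 contains the main theorem, which also covers the case where some false rejections are tolerated. Section 4 indicates two applications.

\section{The testing procedure}

Let $\cV$ be the complete $b$-ary tree with root $v_0$ and layers $0,\ldots,L$, where $b\ge2$ and $L\ge1$. Put $\lambda=\log b$. Let $\cV(u)$ be the subtree formed by $u$ and all vertices below it, and write $u\preceq v$ if $v\in\cV(u)$. A {\em branch at $u$} is a connected subset of $\cV(u)$ containing $u$. The smallest branch at $u$ containing a set $S\subset\cV(u)$ is denoted by $[S]_u$, and $[S]=[S]_{v_0}$.

For $s:\cV\to[0,\infty)$ write $s(U)=\sum_{x\in U}s(x)$ and define
\begin{equation}\label{G}
G_s(u)=s(u)-\lambda+\sum\nolimits_{w\in d(u)}G_s(w)^+
=\max\{s(U)-\lambda|U|:\ U\mbox{ a branch at }u\}.
\end{equation}
This is the cost-complexity pruning recursion of Breiman et al.~(1984). By induction, the maximum is attained at the {\em optimal branch,} which consists of $u$ and everything reached from it by descending into vertices with $G_s>0$. For $t>0$ let
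$$
D(s,t)=\{v:\ s(v)\ge t,\mbox{ and }G_s(u)\ge t\mbox{ for all }u\preceq v\}.
$$
The optimal branch at $u$ contains $D(s,t)\cap\cV(u)$.

Each vertex carries a null-hypothesis $\cH(v)$ and a $p$-value $p(v)\in(0,1]$. No logical relations between the hypotheses are assumed. We require the following condition.

\medskip\noindent
(I) \ The $p$-values are independent, and $P[p(v)\le x]\le x$ for all $x\ge0$ whenever $\cH(v)$ is true.

\medskip\noindent
For a set $R$ of rejected vertices, let $f(R)$ be the number of false rejections. Given $\alpha\in(0,1)$ and an integer $\nu\ge1$, we want $P[f(R)\ge\nu]\le\alpha$ (Lehmann \& Romano 2005). The main case is $\nu=1$, the familywise error. Put
$$
\kappa=\frac{\alpha}{1+\alpha},\qquad
y(v)=\frac1{4(L+1)^2\,p(v)\,(2-\log p(v))^2},\qquad
F(a,z)=\frac{az}{1+a(z-1)} .
$$
The score $y(v)$ decreases in $p(v)$ and is at most $1/p(v)$. Under $\cH(v)$ its mean is at most $\rho=1/(8(L+1)^2)$; that is, $y/\rho$ is a calibrated $p$-value in the sense of Vovk \& Wang (2021). The procedure, ``Divide and Replenish,'' makes two sweeps through the tree.

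\medskip\noindent
[DaR] {\em Going upward, compute
$$
Z(v)=(1+y(v))\prod\nolimits_{w\in d(v)}M(w),\qquad M(v)=1+(Z(v)-1)/b .
$$
Going downward from $a(v_0)=1$, compute
$$
a(w)=\frac1b\,F\Big(a(v),\frac{Z(v)}{M(w)}\Big)\quad(w\in d(v)),\qquad
\omega(v)=F\Big(a(v),\frac{Z(v)}{1+y(v)}\Big).
$$
With $W=\sum_v\omega(v)$, reject $\cH(v)$ if $\,p(v)\le\kappa\min\{1,\ \nu\,\omega(v)/W\}$.}

\medskip\noindent
This takes $O(|\cV|)$ arithmetic operations. Since $F(a,1)=a$, in the absence of evidence the weight $a$ is divided among the descendants as in CaD. Evidence at a vertex, or in the subtrees beside the one being entered, replenishes it. From now on $R$ denotes the set rejected by DaR.

\begin{proposition}\label{valid}
Under {\em (I)} one has $E f(R)\le\alpha\nu$, and hence $P[f(R)\ge\nu]\le\alpha$.
\end{proposition}

\noindent{\em Proof.}
On $(0,1]\times[1,\infty)$ the function $F$ has values in $(0,1]$ and is nondecreasing in both arguments. Each quotient in the downward sweep merely removes one factor from $Z(v)$. Therefore $W$ is nonincreasing in every $p$-value. Moreover $a(v)$ depends only on the $p$-values outside $\cV(v)$, so $\omega(v)$ does not depend on $p(v)$.

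Let $\cH(v)$ be true and condition on all other $p$-values. Let $W_0$ be the value of $W$ at $p(v)=\kappa$. Rejection implies $p(v)\le\kappa$, hence $W\ge W_0$, so its conditional probability is at most $\kappa\nu\omega(v)/W_0$. With conditional probability at least $1-\kappa$ we have $p(v)>\kappa$, and then $W\le W_0$. Consequently
$$
P[v\in R]\le\frac{\kappa\nu}{1-\kappa}\,E\,\frac{\omega(v)}W=\alpha\nu\,E\,\frac{\omega(v)}W .
$$
Now sum over the true hypotheses. \qed

\medskip
The next result shows that the multiplicity paid by DaR is governed by the number of false hypotheses.

\begin{proposition}\label{struct}
{\em (i)} Let $\hat s=(\log y)^+$. If $\kappa e^t\ge\max\{1,(L+1)W/\nu\}$, then $D(\hat s,t)\subset R$.\\
{\em (ii)} If {\em (I)} holds and at most $k\ge1$ hypotheses are false, then $EW\le2k(L+1)^2$.
\end{proposition}

\noindent{\em Proof.}
For $S\subset\cV(v)$ put $m_v(S)=b^{1-|[S]_v|}\prod_{x\in S}y(x)$, and let $m=m_{v_0}$. By induction, $Z(v)$ is the sum of $m_v(S)$ over all $S\subset\cV(v)$. Likewise $Z(v)/M(w)$ is the sum over $S\subset\cV(v)\setminus\cV(w)$, and $Z(v)/(1+y(v))$ is the sum over $S\subset\cV(v)\setminus\{v\}$.

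(i) Let $v\in D(\hat s,t)$, and let $v_0,\ldots,v_\ell=v$ be the path leading to it. Put $J_i=\cV(v_i)\setminus\cV(v_{i+1})$ for $i<\ell$, $J_\ell=\cV(v)\setminus\{v\}$, and $z_i=\sum_{S\subset J_i}m_{v_i}(S)$. From $F(1,z)=1$ and $1/F(a,z)\le1+1/(az)$ we obtain
\begin{equation}\label{unroll}
\frac1{\omega(v)}\le1+\sum_{j=1}^{\ell}\ \prod_{i=j}^{\ell}\frac b{z_i}.
\end{equation}
Fix $j$. The optimal branch $U$ for $\hat s$ at $v_j$ contains $v$. For $i\ge j$, retain in $z_i$ only the term $S_i=\{x\in U\cap J_i:y(x)>1\}$. The branches $[S_i]_{v_i}$ are disjoint subsets of $U$, so
$$
\prod\nolimits_{i=j}^{\ell}(z_i/b)\ \ge\ b^{-|U|}e^{\hat s(U)-\hat s(v)}\ \ge\ e^t/y(v)\ \ge\ e^tp(v).
$$
Also $1\ge e^tp(v)$, because $\hat s(v)\ge t$. Thus $p(v)\le\kappa$, and (\ref{unroll}) gives $p(v)\le(L+1)e^{-t}\omega(v)\le\kappa\nu\omega(v)/W$.

(ii) Let $Q$ be the probability on subsets $S\subset\cV$ proportional to $m(S)$, and put $g_v(S)=b^{-{\rm dist}(v,[S])}$. We claim that
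\begin{equation}\label{cav}
a(v)=Q\big(g_v\mid S\cap\cV(v)=\emptyset\big),\qquad\omega(v)=Q\big(g_v\mid v\notin S\big).
\end{equation}
The first identity holds at the root. Suppose that it holds at $v$. If $S_0$ avoids $\cV(v)$ and $\emptyset\ne S_1\subset\cV(v)$, then $m(S_0\cup S_1)=m(S_0)g_v(S_0)m_v(S_1)$ and $g_v(S_0\cup S_1)=1$. Hence for $J\subset\cV(v)$ and $z=\sum_{S_1\subset J}m_v(S_1)$,
$$
Q\big(g_v\mid S\cap\cV(v)\subset J\big)=\frac{a(v)+a(v)(z-1)}{1+a(v)(z-1)}=F(a(v),z).
$$
Taking $J=\cV(v)\setminus\{v\}$ gives the second identity at $v$. Taking $J=\cV(v)\setminus\cV(w)$ gives the first at $w\in d(v)$, since $g_w=g_v/b$ on sets avoiding $\cV(w)$. This proves (\ref{cav}).

As $g_v$ takes its maximal value $1$ when $v\in S$, we have $\omega(v)\le Q(g_v)$. Grouping the vertices by their nearest point in $[S]$ gives $\sum_vg_v(S)\le(L+1)|[S]|$. Therefore
\begin{equation}\label{Wb}
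W\le(L+1)\big(1+L\,Q(|S|)\big).
\end{equation}
It remains to show that $E\,Q(|S|)\le2k$.

Let $1+\zeta_j$ be the value of $Z$ at the top of a subtree with $j$ layers when $y\equiv2\rho$, and let $\zeta_0=0$. Then $1+\zeta_{j+1}\le\exp(2\rho+\zeta_j)$. Using $e^x\le1+x+x^2$ on $[0,1]$ and $(4\rho(L+1))^2=2\rho$, induction gives $\zeta_j\le4\rho j\le1/(2(L+1))$ for $j\le L+1$.

Let $A$ be the set of false hypotheses. Fix $B\subset A$ and condition on the $p$-values in $A$. Split $S\setminus A$ according to the nearest point in $[B]$. Since $|[B]|\le k(L+1)$, condition (I) yields
$$
E\sum\nolimits_{S:\,S\cap A=B}2^{|S\setminus A|}m(S)\ \le\ m(B)\Big(1+\frac1{2(L+1)}\Big)^{|[B]|}\le\ 2^km(B).
$$
Sum over $B$ and use $Z(v_0)\ge\sum_{B\subset A}m(B)$. This gives $E\,Q(2^{|S\setminus A|})\le2^k$. By Jensen's inequality $E\,Q(|S\setminus A|)\le k$, and (\ref{Wb}) completes the proof. \qed

\bigskip\noindent
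{\bf Remarks.} The two sweeps are of the kind used for hidden Markov trees (Crouse et al.~1998), but no prior is assumed to be correct. Keeping a $p$-value out of its own weight is the idea behind cross-weighting. The comparison with the event $p(v)>\kappa$ is familiar from plug-in estimates of the number of true hypotheses (Storey et al.~2004, Finner \& Gontscharuk 2009). Here monotonicity permits the weights to be normalized without setting any data aside.

\section{The discovery threshold}

We now observe $X(v)=\theta(v)+\xi(v)$ with independent standard normal $\xi(v)$. The hypothesis $\cH(v)$ is ``$\theta(v)=0$,'' and $p(v)=2\Phi(-|X(v)|)$. We call $s_\theta=\theta^2/2$ the {\em energy} of the signal.

To compare DaR with rules tailored to $\theta$, something must be left unknown to them. Let $\sigma$ be a uniformly distributed automorphism of $\cV$, obtained by permuting the immediate descendants of every vertex independently. Let $I(v)$ be independent indicators, independent of $\sigma$, with $P[I(v)=0]=\delta\in(0,1)$. The {\em perturbed signal} is
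$$
\theta^*(v)=I(v)\,\theta(\sigma^{-1}v),
$$
and it is observed with independent noise as above. A {\em rule} is any subset $R'$ of $\cV$ computed from the observations, possibly with randomization, and with full knowledge of $\theta$ and $\delta$.

\begin{theorem}\label{main}
For $b\ge2$ and $\eps,\eta\in(0,1)$ there is a constant $C=C(b,\eps,\eta)$ with the following property. Let $L\ge1$ and $k>\nu\ge1$ be integers, put $\tau=\log(k/\nu)$, and let $\theta$ be any signal with at most $k$ nonzero entries.

\smallskip\noindent
{\em (a)} If $\tau\ge C\log((L+1)/\alpha)$ and the signal is $\theta$, then {\em DaR} satisfies
$$
P\big[\,|D((1-\eps)s_\theta,\tau)\setminus R|>\eta k\,\big]\le\eta .
$$
{\em (b)} If $\tau\ge C\log((L+1)/\delta)$ and the signal is $\theta^*$, then every rule $R'$ satisfies
$$
P\big[\,f(R')<\nu\ \mbox{ and }\ |R'\setminus D((1+\eps)s_{\theta^*},\tau)|>\eta k\,\big]\le\eta .
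$$
\end{theorem}

In the proofs $A$ is the support of $\theta$, and ``small'' means tending to zero as $C\to\infty$, uniformly in everything except $b$ and $\eps$.

\medskip\noindent
{\em Proof of (a).}
Put $s=(1-\eps)s_\theta$ and $t=(1+\eps/2)\tau$. For large $C$ we have $\kappa e^t\ge1$. By Proposition \ref{struct} and Markov's inequality, $D(\hat s,t)\subset R$ except with probability at most $2(L+1)^3e^{-\eps\tau/2}/\kappa$, which is small.

Let $h=\eps^2/2$. We have $-\log p\ge X^2/2$ and $X^2\ge(1-h)\theta^2-\xi^2/h$. Also $2\log(2+x)-hx$ is bounded above on $[0,\infty)$. Since $(1-h)^2\ge1-\eps^2$, it follows that
$$
\hat s\ge(1+\eps)s-r,\qquad r(v)=c_\eps\big(\log(L+1)+\xi(v)^2\big)1_A(v),
$$
for a constant $c_\eps$.

Let $v\in D(s,\tau)\setminus D(\hat s,t)$. If $\hat s(v)<t$, then $r(v)>\eps\tau/2$. Otherwise there is a topmost $u\preceq v$ with $G_{\hat s}(u)<t$. The optimal branch $U$ for $s$ at $u$ contains all the points of $D(s,\tau)\cap\cV(u)$, say $j\ge1$ of them. Hence
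$$
t>\hat s(U)-\lambda|U|\ \ge\ G_s(u)+\eps s(U)-r(U)\ \ge\ \tau+\eps j\tau-r(U),
$$
so that $r(U)>j\eps\tau/2$. Distinct topmost vertices have disjoint subtrees. Adding the two cases gives
$$
|D(s,\tau)\setminus D(\hat s,t)|\le4\,r(\cV)/(\eps\tau).
$$
The expectation of the right side is a small multiple of $k$, and Markov's inequality proves (a). \qed

\medskip
For (b) we need to know that $G$ bounds the evidence a subtree can supply.

\begin{lemma}\label{LR}
Let $K\subset\cV(u)$ have at most $m\ge1$ elements. Let $\pi$ be a uniform automorphism of $\cV(u)$ and $\vartheta$ a random vector supported in $\pi K$, and write $E'$ for expectation over $(\pi,\vartheta)$ alone. On $\cV(u)$ let $X=\theta'+\xi$, where $\theta'$ is fixed, has at most $m$ nonzero entries, and has energy $s$. Put
$$
\Lambda=E'\,e^{\langle\vartheta,X\rangle-\|\vartheta\|^2/2},\qquad
\tilde\Lambda=E'\,e^{\langle\vartheta,X\rangle-\|\vartheta\|^2/2+\eps s(\pi K)/3}\ \ge\ \Lambda .
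$$
Then, with $c=1+\log(4b^2)+2/\eps$,
$$
E\big(\log\tilde\Lambda-G_{(1+2\eps/3)s}(u)^+\big)^+\le cm .
$$
\end{lemma}

\noindent{\em Proof.}
Let $B\subset\cV(u)$ with $1\le|B|\le m$. The tree $[B]_u$ has at most $|B|$ terminal vertices, so at most $2|B|-2$ of its edges descend from branching vertices. Hence at least $|[B]_u|-2|B|$ of its vertices have exactly one immediate descendant in it. At each of these the direction can be chosen in $b$ ways, and different choices give different images of $B$ under automorphisms. Now $\pi^{-1}B$ is uniform on the orbit of $B$, and $K$ has at most $2^m$ subsets. Therefore
\begin{equation}\label{orbit}
P[B\subset\pi K]\le(2b^2)^m\,e^{-\lambda|[B]_u|}.
\end{equation}
Let $A'$ be the support of $\theta'$. In $\tilde\Lambda$ integrate out the noise off $A'$; each corresponding factor has mean one. On $B=A'\cap\pi K$ use
\begin{equation}\label{sq}
\vartheta X-\vartheta^2/2\ \le\ X^2/2\ \le\ (1+\eps/3)s+2\xi^2/\eps .
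\end{equation}
Summing over the at most $2^m$ values of $B$, we get from (\ref{G}) and (\ref{orbit}) that $E(\tilde\Lambda\mid\xi|_{A'})\le e^T$, where
$$
T=G_{(1+2\eps/3)s}(u)^++m\log(4b^2)+(2/\eps)\sum\nolimits_{x\in A'}\xi(x)^2 .
$$
Thus $E(\log\tilde\Lambda-T)^+\le E\,\tilde\Lambda e^{-T}\le1$, and the claim follows. \qed

\medskip\noindent
{\em Proof of (b).}
By conditioning on its randomization we may assume that $R'$ is a function of $X$. Put $s=s_{\theta^*}$, $s_1=(1+2\eps/3)s$, $s_2=(1+\eps)s$ and $\gamma=\eps/12$. Then
\begin{equation}\label{gap}
s_2-s_1=\eps s/3\ge2\gamma s_2,\qquad G_{s_1}\le(1-2\gamma)G_{s_2},
\end{equation}
the latter by (\ref{G}). A vertex $v$ in the support of $\theta^*$ but outside $D(s_2,\tau)$ is called
\begin{itemize}
\item {\em faint} if $s_2(v)<\tau$;
\item {\em hidden} if it is not faint and $G_{s_1}(u)\le0$ for some $u\preceq v$;
\item {\em marginal} otherwise.
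\end{itemize}
We show that few hidden vertices can be located, and that few faint or marginal ones can be rejected without making $\nu$ errors.

\smallskip\noindent
{\em Step 1: hidden vertices.}
Let $H$ be the set of hidden vertices. Consider the topmost vertices $u$ with $G_{s_1}(u)\le0$ whose subtrees meet the support of $\theta^*$. The indicators $I\circ\sigma$ are independent of $\sigma$, and they determine the preimages $\sigma^{-1}u$. Condition on these indicators, and on the permutations that $\sigma$ applies at all vertices outside the subtrees $\cV(\sigma^{-1}u)$. The vertices $u$ are then known, and so is $\theta^*$ outside their subtrees. On the subtrees, $\theta^*$ consists of independent uniform rearrangements of known patterns.

Given this information and $X$, draw a second signal $\vartheta$ from the posterior law of $\theta^*$, independently of $\theta^*$. Let $H'$ be its set of hidden vertices. Apply Lemma \ref{LR} on one subtree $\cV(u)$, with its conditional prior law, with $\theta'$ the restriction of $\theta^*$, and with $K$ the support of $\theta'$. The ratio $\tilde\Lambda/\Lambda$ is the posterior mean of $\exp\{\eps s({\rm supp}\,\vartheta\cap\cV(u))/3\}$. By (\ref{gap}), the exponent is at least $2\gamma\tau|H\cap H'\cap\cV(u)|$. Moreover $E\log\Lambda\ge0$, this being a Kullback--Leibler divergence. Jensen's inequality and the lemma give, under our conditioning,
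$$
2\gamma\tau\,E|H\cap H'\cap\cV(u)|\le E\log\tilde\Lambda\le c|K| .
$$
Summing over $u$, we get $E|H\cap H'|\le ck/(2\gamma\tau)$.

Let $q(v)$ be the posterior probability that $v\in H$. Then $E|H\cap H'|=E\sum_vq(v)^2$. Since $f(R')<\nu$ implies $|R'|\le2k$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{hid}
E\big(|R'\cap H|;\,f(R')<\nu\big)\le E\Big(\sum\nolimits_{v\in R'}q(v);\,|R'|\le2k\Big)\le k\sqrt{c/(\gamma\tau)} .
\end{equation}
The conditioning of this step is now dropped.

\smallskip\noindent
{\em Step 2: few ambiguous sets can be entered safely.}
Let $\cF_\ell$ be generated by the action of $\sigma$ on layers $0,\ldots,\ell$. For $u$ in layer $\ell$ put $k_u=|\sigma A\cap\cV(u)|$, which is $\cF_\ell$-measurable. Given $\cF_\ell$, the restrictions of $(\theta^*,X)$ to these subtrees $\cV(u)$ and to the rest of the tree are independent. Hence, given $\cF_\ell$ and $X$, the events ``$\theta^*$ vanishes on $\cV(u)$'' are independent. Their probabilities are $\delta^{k_u}/\Lambda_u$, where $\Lambda_u$ is the likelihood ratio of the data on $\cV(u)$, given $\cF_\ell$, against pure noise. Call the subtree $\cV(u)$ {\em ambiguous} if
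$$
\delta^{k_u}/\Lambda_u\ge e^{-(1-\gamma)\tau}.
$$
Similarly, given $\sigma$ and $X$, the events ``$\theta^*(v)=0$'' for $v\in\sigma A$ are independent, with probabilities at least $\delta e^{-X(v)^2/2}$. Call the singleton $\{v\}$ ambiguous if this lower bound is at least $e^{-(1-\gamma)\tau}$.

We thus have $L+2$ families of disjoint sets: the subtrees of each layer, and the singletons. Fix one family and condition as just described. Suppose that $R'$ meets at least $N=ke^{-\gamma\tau/2}$ of its ambiguous sets. Each of them on which $\theta^*$ vanishes produces a false rejection. So $f(R')$ is at least a sum $Y$ of independent indicators with
$$
EY\ge Ne^{-(1-\gamma)\tau}=\nu e^{\gamma\tau/2},\qquad P[Y<\nu]\le e^\nu Ee^{-Y}\le e^{\nu-EY/2}.
$$
This probability remains small after multiplication by $L+2$. Therefore, outside an event of small probability,
\begin{equation}\label{amb}
f(R')<\nu\ \mbox{ implies that $R'$ meets at most $(L+2)N$ ambiguous sets.}
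\end{equation}

\noindent
{\em Step 3: most faint and marginal vertices lie in ambiguous sets.}
For a faint $v$, (\ref{sq}) and (\ref{gap}) give $X(v)^2/2\le(1-2\gamma)\tau+2\xi(v)^2/\eps$. Thus $\{v\}$ is ambiguous unless $2\xi(v)^2/\eps+\log(1/\delta)>\gamma\tau$. Given $\sigma$ and $I$, the latter has probability at most
$$
\beta=\big(c+\log(1/\delta)\big)/(\gamma\tau),
$$
which is small.

For a marginal $v$ there is a topmost $u\preceq v$ with $G_{s_2}(u)<\tau$. Call these vertices $u$ {\em critical.} Their subtrees are disjoint. If $\cV(u)$ contains $j\ge1$ marginal vertices, then $G_{s_1}(u)>0$ and all of them lie in the optimal branch $U$ for $s_1$ at $u$. By (\ref{gap}),
$$
\tau>G_{s_2}(u)\ge G_{s_1}(u)+2\gamma s_2(U)\ge2\gamma j\tau,
$$
so $j<1/(2\gamma)$. Also $G_{s_1}(u)^+\le(1-2\gamma)\tau$. Hence $\cV(u)$ is ambiguous unless
$$
\big(\log\Lambda_u-G_{s_1}(u)^+\big)^++k_u\log(1/\delta)>\gamma\tau .
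$$
Fix $\sigma$ and $I$. Then $\Lambda_u$ has the form of $\Lambda$ in Lemma \ref{LR}, with $K=\sigma A\cap\cV(u)$ and $m=k_u$. Thus the last event has conditional probability at most $\beta k_u$.

Let $N'$ be the number of faint singletons and critical subtrees that are not ambiguous. We have shown that $EN'\le2\beta k$. If $f(R')<\nu$ and (\ref{amb}) holds, then
$$
|R'\setminus D(s_2,\tau)|\ \le\ \nu+|R'\cap H|+\frac{(L+2)N+N'}{2\gamma}.
$$
Here $\nu=ke^{-\tau}$. In view of (\ref{hid}), the expectation of the right side over the event $f(R')<\nu$ is a small multiple of $k$. Markov's inequality completes the proof. \qed

\bigskip\noindent
{\bf Remarks.} The two parts match. Let $R'$ be any rule with $P[f(R')\ge\nu]\le\alpha$ for the perturbed signal. Run DaR on the same perturbed signal with its energy, that is, the sample size, multiplied by $(1+\eps)/(1-\eps)$. Under the conditions of the theorem, with probability at least $1-\alpha-2\eta$ it rejects all but $2\eta k$ of the vertices in $R'$. The term $\alpha$ is unavoidable, since a rule may reject everything with probability $\alpha$.

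The deleted fraction $\delta$ may tend to zero, but deletion cannot be omitted from (b): a rule told that all leaves are non-null needs no data. As with local minimax bounds, better performance at an individual signal is not excluded. The constant $C$ has not been optimized, and the theorem is a first-order statement. In particular, the exceptional vertices in (a) may include some that Bonferroni's procedure would reject. They are recovered by running both procedures at level $\alpha/2$.

A simple case is that of {\em clustered} effects. Suppose that $s\ge(1+\eps)\tau$ on a set $A$. Then
\begin{equation}\label{clus}
|A\setminus D(s,\tau)|\le\lambda\,|[A]|/(\eps\tau).
\end{equation}
Indeed, let $u$ be topmost with $G_s(u)<\tau$, and let $\cV(u)$ contain $j\ge1$ points of $A$. Then $j(1+\eps)\tau-\lambda|[A]\cap\cV(u)|<\tau$, and summing over $u$ gives (\ref{clus}). So for $k$ effects of equal size with $|[A]|=o(k\log k)$, the critical mean for familywise error control is $\sqrt{2\log k}$.

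\medskip
DaR differs from CaD in two respects. It uses independence, and it is not {\em monotone:} lowering some $p$-values may cancel a rejection elsewhere. Both differences are needed to improve on Bonferroni's threshold at the leaves.

\begin{corollary}\label{mono}
Fix $b,\alpha,\eps,\delta$ and let $L\to\infty$. Let $\theta$ be supported on $k$ of the $n=b^L$ leaves, with $s_\theta\le(1-\eps)\log n$. Let $R'$ be a nonrandomized function of the $p$-values that either

{\em (i)} is monotone and has familywise error at most $\alpha$ for every mean vector, or

{\em (ii)} has familywise error at most $\alpha$ for all valid $p$-values, under arbitrary dependence.

\noindent
Then for the perturbed signal, $E|R'\cap{\rm supp}\,\theta^*|\le(\alpha+o(1))k$, uniformly in $\theta$ and $R'$.
\end{corollary}

\noindent{\em Proof.}
(i) Let $\bar\theta$ have energy $(1-\eps)\log n$ at every leaf and zero elsewhere, and perturb it with the same $I$ as $\theta$. Since $|\theta^*|\le|\bar\theta^*|$, the quantile coupling gives $p$-values $\bar p\le p$ for the two signals, with $\bar p$ independent of $\sigma$. The set $D((1+\eps)s_{\bar\theta^*},\log n)$ is empty. By Theorem \ref{main}(b), with $n$ in place of $k$ and $\nu=1$, the expected number of leaves in $R'(\bar p)$ is at most $(\alpha+o(1))n$. Now $R'(p)\subset R'(\bar p)$, and each leaf belongs to $\sigma A$ with probability $k/n$, independently of $\bar p$.

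(ii) The procedure $\bar R(p)=\bigcup_{p'\ge p}R'(p')$ is monotone and contains $R'$. Whenever $\bar R(p)$ contains a true hypothesis, choose by measurable selection a $p'\ge p$ for which $R'(p')$ does; otherwise put $p'=p$. The $p'(v)$ are valid $p$-values. Hence $\bar R$ has familywise error at most $\alpha$, and (i) applies to it. \qed

\medskip
For a single cluster of $k=n^x$ adjacent leaves, $0<x<1$, DaR therefore needs asymptotically only the fraction $x$ of the sample size that any such procedure needs to find most of the perturbed signal.

\section{Two possible applications}

\noindent
{\bf Locating effects in a time series.}
Let the leaves of a binary tree represent $n$ time bins with independent standard normal errors, and put $p=1$ at the inner vertices. The proof of Theorem \ref{main}(a) is unchanged, since it uses only (I) at true hypotheses. Suppose that $k$ effects of equal energy $s$ fill $k/m$ dyadic intervals of length $m$, one in each of $k/m$ equal parts of the record. Here $k$ and $m$ are powers of two. At the top of such an interval $G_s=m(s-O(1))$, and the path up to the top of its part costs $\log(n/k)$. For $\nu=1$ and $\log\log n=o(\log k)$, the critical energy is therefore
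$$
(1+o(1))\max\Big\{\log k,\ \frac{\log n}m\Big\}.
$$
For $m=1$ this is Bonferroni's threshold. If $k\le\sqrt n$, effects that merely come in pairs already need only half the sample size.

To search all resolutions at once, one may apply DaR at level $\alpha/L$ to the standardized interval sums of each layer $\ell\ge1$, treated as the leaves of a tree of depth $\ell$. The familywise error over all these intervals is at most $\alpha$. In every layer that meets its conditions, the theorem gives optimality among rules based on that layer's sums. Serially correlated errors, as in raw EEG recordings, are not covered.

\medskip\noindent
{\bf Selection of wavelet coefficients.}
In Gaussian white noise, $n$ empirical orthonormal wavelet coefficients follow the model of Section 3 with $b=2$. With $\nu=1$, DaR is a thresholding rule that, with probability at least $1-\alpha$, retains no coefficient whose true value is zero. Ehm et al.~(2009) pointed out that a top-down search may be halted by coarse coefficients that happen to vanish. In (\ref{G}) such a coefficient costs only $\log2$, which evidence further down can repay. Suppose that the $k$ nonzero coefficients and their ancestors number $O(k)$, and that $\log\log n=o(\log k)$. By (\ref{clus}) and Theorem \ref{main}(a), with probability tending to one DaR retains all but $o(k)$ of the coefficients exceeding $(1+\eps)\sqrt{2\log k}$ noise standard deviations in absolute value. This compares with the universal threshold $\sqrt{2\log n}$ of Donoho \& Johnstone (1994).

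\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \leftmargin 7mm \itemindent -7mm}

\item {\sc Abraham, K., Castillo, I.~\& Roquain, E.}~(2024). Sharp multiple testing boundary for sparse sequences. {\em Ann.~Statist.} {\bf 52}; arXiv:2109.13601.

\item {\sc Arias-Castro, E., Cand\`es, E.~J., Helgason, H.~\& Zeitouni, O.}~(2008). Searching for a trail of evidence in a maze. {\em Ann.~Statist.} {\bf 36}, 1726--1757.

\item {\sc Bowers, J., Kim, D.~\& Chen, N.}~(2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068.

\item {\sc Breiman, L., Friedman, J.~H., Olshen, R.~A.~\& Stone, C.~J.}~(1984). {\em Classification and Regression Trees.} Belmont: Wadsworth.

\item {\sc Crouse, M.~S., Nowak, R.~D.~\& Baraniuk, R.~G.}~(1998). Wavelet-based statistical signal processing using hidden Markov models. {\em IEEE Trans.~Signal Process.} {\bf 46}, 886--902.

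\item {\sc Donoho, D.~\& Johnstone, I.~M.}~(1994). Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika} {\bf 81}, 425--455.

\item {\sc Duan, B., Ramdas, A.~\& Wasserman, L.}~(2020). Familywise error rate control by interactive unmasking. arXiv:2002.08545.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.}~(2009). Multiple testing via successive subdivision. arXiv:0902.2296.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.~P.}~(2010). Multiple testing along a tree. {\em Electron.~J.~Statist.} {\bf 4}, 461--471.

\item {\sc Finner, H.~\& Gontscharuk, V.}~(2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. {\em J.~R.~Statist.~Soc.}~B {\bf 71}, 1031--1048.

\item {\sc Goeman, J.~J.~\& Finos, L.}~(2012). The inheritance procedure: multiple testing of tree-structured hypotheses. {\em Stat.~Appl.~Genet.~Mol.~Biol.} {\bf 11}(1).

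\item {\sc Goeman, J.~J.~\& Solari, A.}~(2010). The sequential rejection principle of familywise error control. {\em Ann.~Statist.} {\bf 38}, 3782--3810.

\item {\sc Ignatiadis, N.~\& Huber, W.}~(2021). Covariate powered cross-weighted multiple testing. {\em J.~R.~Statist.~Soc.}~B {\bf 83}, 720--751.

\item {\sc Lee, D., Pernice, F., Rajaraman, A.~\& Zadik, I.}~(2025). The fundamental limits of recovering planted subgraphs. {\em Conference on Learning Theory.}

\item {\sc Lehmann, E.~L.~\& Romano, J.~P.}~(2005). Generalizations of the familywise error rate. {\em Ann.~Statist.} {\bf 33}, 1138--1154.

\item {\sc Loper, J.~H., Lei, L., Fithian, W.~\& Tansey, W.}~(2022). Smoothed nested testing on directed acyclic graphs. {\em Biometrika} {\bf 109}, 457--471.

\item {\sc Meinshausen, N.}~(2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf 95}, 265--278.

\item {\sc Storey, J.~D., Taylor, J.~E.~\& Siegmund, D.}~(2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. {\em J.~R.~Statist.~Soc.}~B {\bf 66}, 187--205.

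\item {\sc Vovk, V.~\& Wang, R.}~(2021). E-values: calibration, combination and applications. {\em Ann.~Statist.} {\bf 49}, 1736--1754.

\item {\sc Wasserman, L.~\& Roeder, K.}~(2009). High-dimensional variable selection. {\em Ann.~Statist.} {\bf 37}, 2178--2201.

\end{list}

\end{document}
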